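\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{{\rm I}}

\begin{document}

\title{A short convergence proof for the semi-smooth Newton method for a piecewise linear system, with application to quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Barrios, Bello Cruz, Ferreira and N\'emeth proved that, if $\|T^{-1}\|<1/2$, then the semi-smooth Newton method converges globally and $Q$-linearly to the unique solution of $x^++Tx=b$. We give a simpler proof, with the same hypothesis and the same rate. Existence, uniqueness and the rate all follow from one inequality for the Newton map, and no fixed point theorem or mean value theorem is used. As an application, we obtain the corresponding theorem for convex quadratic programming on the nonnegative orthant.
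\end{abstract}

\section{Introduction}
Given a nonsingular matrix $T\in\R^{n\times n}$ and a vector $b\in\R^n$, we are concerned with the system
\begin{equation}\label{eq:T}
x^++Tx=b,
\end{equation}
in which $x^+$ has components $\max\{x_i,0\}$. Brugnano and Casulli \cite{BC} proposed solving it by the semi-smooth Newton method
\begin{equation}\label{eq:newtonT}
[P(x^k)+T]x^{k+1}=b,\qquad k=0,1,\ldots,
\end{equation}
where $P(x)$ is the diagonal matrix whose $i$-th diagonal entry is $1$ if $x_i>0$ and $0$ otherwise. The analogous method for absolute value equations is due to Mangasarian \cite{M}. The main theorem of Barrios, Bello Cruz, Ferreira and N\'emeth \cite[Theorem~2]{BBFN} states that, for every starting point, \eqref{eq:newtonT} is well defined if $\|T^{-1}\|<1$, and that if $\|T^{-1}\|<1/2$, then \eqref{eq:T} has a unique solution $x^*$ and
\begin{equation}\label{eq:rateT}
\|x^{k+1}-x^*\|\le\frac{\|T^{-1}\|}{1-\|T^{-1}\|}\,\|x^k-x^*\|,\qquad k=0,1,\ldots.
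\end{equation}

The proof in \cite{BBFN} analyzes two different iterations. First, the contraction mapping principle is applied to the auxiliary map $x\mapsto T^{-1}(b-x^+)$ to produce $x^*$. Then the Newton error is estimated by means of a linearization lemma and Banach's perturbation lemma. The extensions to other cones in \cite{BFNP} and \cite[Theorems~3.1 and 3.2]{ABH2} follow the same plan. A different route is that of Griewank, Bernt, Radons and Streubel \cite[Proposition~5.1]{GBRS}. For a general piecewise linear equation with a given root, they use Clarke's mean value theorem to show that the error or the residual contracts.

Our aim is to prove the theorem with a single estimate. The Newton map $N$, which sends $x^k$ to $x^{k+1}$, is in general discontinuous, so it is not a contraction. We observe that it nevertheless contracts every pair $x,y$ with $N(y)\in\{x,y\}$. Since $N$ has finitely many values, the case $N(y)=x$ produces a solution. The case $N(y)=y$ then gives uniqueness and \eqref{eq:rateT}. Thus the auxiliary map, its Lipschitz estimate and the contraction mapping principle are not needed, and the solution is found without taking a limit.

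The ingredients have precedents. Identity \eqref{eq:id} below is used for consecutive iterates in \cite{BC}, and for an iterate and a solution in \cite{ABH2}. The case $z=y$ of Lemma~\ref{l:sign} is equivalent to \cite[Lemma~1]{BBFN}, and its sign argument appears in the proof of \cite[Theorem~3.2]{ABH1}. The finiteness of the range of $N$ is used to study termination in \cite{BBFN,ABH1}. The decrease of consecutive steps is close to the decrease of the residual in \cite{GBRS}; maps with this property are the iterated contractions of \cite{OR}. Minimizing $\|N(x)-x\|$ is the usual way to prove Edelstein's fixed point theorem \cite{E} on a compact space. What we add is the two-point inequality \eqref{eq:key} and the derivation of the whole theorem from it.

Section~\ref{sec:pre} fixes the notation and contains the only auxiliary fact we need. In Section~\ref{sec:main} we prove the main theorem and then reuse the argument for the finite convergence theorem of \cite{BBFN}. Section~\ref{sec:qp} treats quadratic programming, and Section~\ref{sec:end} discusses the scope of the proof.

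\subsection{Notations and preliminaries}\label{sec:pre}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\I$ for the identity matrix. Inequalities between vectors are componentwise. There are $2^n$ matrices $P(x)$, and for all $x,v\in\R^n$ they satisfy
\[
P(x)x=x^+,\qquad \|P(x)v\|\le\|v\|,\qquad P(x)v\le v^+.
\]

\begin{lemma}\label{l:sign}
If $x,y\in\R^n$ and $z\in\{x,y\}$, then $\|[P(y)-P(x)]z\|\le\|x-y\|$.
\end{lemma}
\begin{proof}
The $i$-th component of $[P(y)-P(x)]z$ is zero unless exactly one of $x_i,y_i$ is positive. In that case its modulus is $|z_i|\le|x_i|+|y_i|=|x_i-y_i|$.
\end{proof}

\section{The semi-smooth Newton method for the piecewise linear system}\label{sec:main}
With $M=T^{-1}$ and $c=T^{-1}b$, the system \eqref{eq:T} reads
\begin{equation}\label{eq:M}
x+Mx^+=c,
\end{equation}
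and the method \eqref{eq:newtonT} reads
\begin{equation}\label{eq:N}
x^{k+1}=N(x^k),\qquad N(x):=[\I+MP(x)]^{-1}c.
\end{equation}
For this choice of $M$ and $c$, the next result is exactly \cite[Theorem~2]{BBFN}. We also allow $M$ to be singular, which will be useful in Section~\ref{sec:qp}.

\begin{theorem}\label{th:main}
Let $c\in\R^n$ and $M\in\R^{n\times n}$ with $\mu:=\|M\|<1$, and put $q:=\mu/(1-\mu)$. Then the sequence \eqref{eq:N} is well defined for every $x^0\in\R^n$. If $\mu<1/2$, so that $q<1$, then \eqref{eq:M} has a unique solution $x^*$, and $\{x^k\}$ converges $Q$-linearly to it:
\begin{equation}\label{eq:rate}
\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}
\begin{proof}
By the triangle inequality, $\|[\I+MP(x)]v\|\ge(1-\mu)\|v\|$ for all $x$ and $v$. Hence $\I+MP(x)$ is nonsingular and $N$ is well defined. Since $P(x)x=x^+$, the fixed points of $N$ are the solutions of \eqref{eq:M}. From $[\I+MP(x)]N(x)=c=[\I+MP(y)]N(y)$ we get
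\begin{equation}\label{eq:id}
[\I+MP(x)]\big(N(x)-N(y)\big)=M[P(y)-P(x)]N(y).
\end{equation}
Take norms, using the above lower bound on the left and Lemma~\ref{l:sign} on the right:
\begin{equation}\label{eq:key}
\|N(x)-N(y)\|\le q\,\|x-y\|\qquad\text{whenever } N(y)\in\{x,y\}.
\end{equation}

Now let $q<1$, and let $x^*$ minimize $\|N(x)-x\|$ over the finite set $N(\R^n)$. This set also contains $N(x^*)$, so minimality and \eqref{eq:key}, with $x=N(x^*)$ and $y=x^*$, give
\[
\|N(x^*)-x^*\|\le\|N(N(x^*))-N(x^*)\|\le q\,\|N(x^*)-x^*\|.
\]
Thus $N(x^*)=x^*$. Therefore \eqref{eq:key} applies with $y=x^*$ and every $x$, that is, $\|N(x)-x^*\|\le q\|x-x^*\|$. If $x$ is a solution, this forces $x=x^*$. For $x=x^k$, it is \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{r:finite}
If $\mu<1/2$, then $x^k=x^*$ for all $k\ge2^n$. Indeed, if $x^k\ne x^*$, then by \eqref{eq:rate} the points $x^1,\ldots,x^k,x^*$ are $k+1$ distinct values of $N$, and $N$ has at most $2^n$ values.
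\end{remark}

The following example shows that the factor $q$ cannot be lowered.

\begin{example}
Let $n=1$, $M=-\mu$ with $0<\mu<1$, and $c=-1$, so that $x^*=-1$. If $x^0=\varepsilon>0$, then $x^1=-1/(1-\mu)$ and $|x^1-x^*|/|x^0-x^*|=q/(1+\varepsilon)$.
\end{example}

Reading off signs in \eqref{eq:id}, rather than norms, also shortens the proof of the finite convergence result \cite[Theorem~3]{BBFN}. We keep the monotonicity idea of that proof. We also make explicit a condition for uniqueness that it uses tacitly.

\begin{theorem}\label{th:sign}
Suppose that \eqref{eq:T} has a solution and that, for every $x\in\R^n$, the matrix $[P(x)+T]^{-1}$ exists and each of its rows is nonnegative or nonpositive. Then, from every starting point, the sequence \eqref{eq:newtonT} reaches a solution in finitely many steps. If the sign of each row does not depend on $x$, then the solution is unique.
\end{theorem}
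\begin{proof}
The map $N$ is well defined, so \eqref{eq:id} holds with $M=T^{-1}$. Let $u$ be a solution and $k\ge1$. Multiplying \eqref{eq:id} by $T$, and taking first $y=u$ and then $(x,y)=(x^k,x^{k-1})$, we obtain
\begin{align}
[P(x)+T]\big(N(x)-u\big)&=u^+-P(x)u\ge0,\label{eq:s1}\\
[P(x^k)+T]\big(x^k-x^{k+1}\big)&=(x^k)^+-P(x^{k-1})x^k\ge0.\label{eq:s2}
\end{align}
Put $x=x^k$ in \eqref{eq:s1} and apply the $i$-th row of $[P(x^k)+T]^{-1}$ to \eqref{eq:s1} and \eqref{eq:s2}. The numbers $x_i^{k+1}-u_i$ and $x_i^k-x_i^{k+1}$ are then both nonnegative or both nonpositive, so $x_i^{k+1}$ lies between $x_i^k$ and $u_i$. Hence $\|x^{k+1}-u\|<\|x^k-u\|$ unless $x^{k+1}=x^k$. As $N$ has finitely many values, $x^{k+1}=x^k$ for some $k$, and this point is a solution.

If $u$ and $v$ are solutions, then \eqref{eq:s1} gives $[P(v)+T](v-u)\ge0$ and, by symmetry, $[P(u)+T](u-v)\ge0$. When the signs of the rows do not depend on $x$, the numbers $v_i-u_i$ and $u_i-v_i$ are therefore both nonnegative or both nonpositive, so $u=v$.
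\end{proof}

The last hypothesis of Theorem~\ref{th:sign} cannot be dropped, as an instance of \cite[Proposition~2.2]{ABH1} shows.

\begin{example}
Let $n=1$, $T=-1/2$ and $b=1$. Then $[P(x)+T]^{-1}=\pm2$ for every $x$, while \eqref{eq:T} becomes $|x|/2=1$ and has two solutions.
\end{example}

\section{Application to quadratic programming}\label{sec:qp}
Let $Q\in\R^{n\times n}$ be symmetric and positive definite, let $\tilde b\in\R^n$, and consider the problem
\begin{equation}\label{eq:qp}
\text{minimize }\ f(x):=\tfrac12\langle Qx,x\rangle+\langle\tilde b,x\rangle\qquad\text{subject to }\ x\ge0.
\end{equation}
The associated piecewise linear system is
\begin{equation}\label{eq:Q}
x+[Q-\I]x^+=-\tilde b.
\end{equation}
The next result is \cite[Theorem~4]{BBFN}. It is deduced there by setting $T=[Q-\I]^{-1}$, which requires $Q-\I$ to be nonsingular. Theorem~\ref{th:main} applies without this restriction. The other two steps of the proof are standard; compare \cite[Lemma~4.1]{ABH2} and \cite[Proposition~4]{BBFN}.

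\begin{theorem}\label{th:qp}
The sequence \eqref{eq:N} with $M=Q-\I$ and $c=-\tilde b$ is well defined for every $x^0\in\R^n$. If $\|Q-\I\|<1/2$, then \eqref{eq:Q} has a unique solution $x^*$, the vector $(x^*)^+$ solves \eqref{eq:qp}, and
\[
\|x^{k+1}-x^*\|\le\frac{\|Q-\I\|}{1-\|Q-\I\|}\,\|x^k-x^*\|,\qquad k=0,1,\ldots.
\]
\end{theorem}
\begin{proof}
Suppose that $[\I+MP(x)]v=0$ and put $w=P(x)v$. Then $Qw=w-v$, which is orthogonal to $w$. Positive definiteness gives $w=0$, and so $v=0$. Hence the sequence is well defined.

If $\|Q-\I\|<1/2$, then Theorem~\ref{th:main} gives the unique solution $x^*$ and the estimate. Put $u=(x^*)^+$ and $g=Qu+\tilde b$. By \eqref{eq:Q} we have $g=(x^*)^+-x^*$, so $g\ge0$ and $\langle g,u\rangle=0$. Thus, for every $z\ge0$,
\[
f(z)-f(u)=\langle g,z\rangle+\tfrac12\langle Q(z-u),z-u\rangle\ge0.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:end}
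We derived the main theorem of \cite{BBFN} from inequality \eqref{eq:key} and the fact that the Newton map has finitely many values. The only special property of the Euclidean norm used for Theorem~\ref{th:main} is that $|v_i|\le|w_i|$ for all $i$ implies $\|v\|\le\|w\|$. The same proof therefore works in every norm with this property, including all weighted $p$-norms.

Two neighboring results lie outside the theorem and are not reproved here. One is the unique solvability of \eqref{eq:T} when $1/2\le\|T^{-1}\|<1$ \cite[Proposition~1]{BBFN}. The other is the extension to nonpolyhedral cones \cite{BFNP,ABH2}, where the Newton map may have infinitely many values.

\begin{thebibliography}{9}

\bibitem{ABH1}
N.~F. Armijo, Y.~Bello-Cruz and G.~Haeser.
On the convergence of iterative schemes for solving a piecewise linear system of equations.
arXiv:2206.06945, 2022.

\bibitem{ABH2}
N.~F. Armijo, Y.~Bello-Cruz and G.~Haeser.
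A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem.
arXiv:2401.04657, 2024.

\bibitem{BBFN}
J.~G. Barrios, J.~Y. Bello Cruz, O.~P. Ferreira and S.~Z. N\'emeth.
A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming.
arXiv:1508.01582, 2015.

\bibitem{BFNP}
J.~Y. Bello Cruz, O.~P. Ferreira, S.~Z. N\'emeth and L.~F. Prudente.
A semi-smooth Newton method for projection equations and linear complementarity problems with respect to the second order cone.
arXiv:1605.09463, 2016.

\bibitem{BC}
L.~Brugnano and V.~Casulli.
Iterative solution of piecewise linear systems.
\emph{SIAM J. Sci. Comput.}, 30:463--472, 2008.

\bibitem{E}
M.~Edelstein.
On fixed and periodic points under contractive mappings.
\emph{J. London Math. Soc.}, 37:74--79, 1962.

\bibitem{GBRS}
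A.~Griewank, J.-U. Bernt, M.~Radons and T.~Streubel.
Solving piecewise linear equations in abs-normal form.
arXiv:1701.00753; journal version in \emph{Linear Algebra Appl.}, 471:500--530, 2015.

\bibitem{M}
O.~L. Mangasarian.
A generalized Newton method for absolute value equations.
\emph{Optim. Lett.}, 3:101--108, 2009.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, New York, 1970.

\end{thebibliography}

\end{document}
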